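# Lipschitz Deformation Stability of Deep Convolutional Neural Networks on Cartoon Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Wiatowski, and Bölcskei, 2016, showed that a deformation $\tau$ moves the features of a cartoon function by $O(\|\tau\|_\infty^{1/2})$. We improve this bound for networks whose filters vary on the scale $|\omega|^\beta$ at frequency $\omega$, where $0<\beta<1$. At depth $N$, the exponent $\frac12$ becomes $\frac12(1+\beta^N)$, and the error is $O(\|\tau\|_{C^1})$ whenever $2\beta+\beta^N>1$. Both the exponent and the threshold are sharp. In particular, curvelet and shearlet networks of every finite depth are Lipschitz-stable on cartoon functions, although these functions lie below the sharp Sobolev threshold of Getter and Trapasso, 2026. At infinite depth, such networks lose exactly the square root of a logarithm.

## I. Introduction

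A useful feature extractor should react only mildly when a signal $f$ is replaced by the deformed signal $(F_\tau f)(x)=f(x-\tau(x))$. Mallat [2] proved such a property for wavelet-modulus networks by estimating the commutator of $F_\tau$ with the wavelet transform. Nicola and Trapasso [8] lowered the regularity required of $\tau$ and asked about curvelet and shearlet systems.

Wiatowski and Bölcskei [3] treated general filters by *decoupling*: a contractive network inherits every bound on $\|F_\tau f-f\|_2$. Grohs, Wiatowski, and Bölcskei [1] applied this to Donoho's cartoon functions [4] and obtained the bound $C\|\tau\|_\infty^{1/2}$. Later work covers Sobolev signals [5] and removes restrictions on $\tau$ [6], [7]. Decoupling cannot give a larger exponent on cartoon functions, because translating a jump by $\varepsilon$ changes it by about $\varepsilon^{1/2}$ in $L^2$.

The closest result that goes beyond decoupling is due to Getter and Trapasso [9, Cors. 1.2 and 1.4]. They consider planar Parseval wave-packet networks with the modulus non-linearity and channels of transverse width $|\omega|^\beta$. They prove the bound $C\|\tau\|_{C^1}\|f\|_{H^{1-\beta}}$ and show that the Sobolev exponent cannot be lowered, even at depth one. A cartoon function with a jump lies in $H^s$ only for $s<\frac12$. Their theorem therefore gives Lipschitz stability on cartoon functions for $\beta>\frac12$, which excludes curvelets and shearlets ($\beta=\frac12$). Truncating $f$ in frequency, one deduces from it the rate $\delta\sqrt{\log(1/\delta)}$ for $\beta=\frac12$ and the rate $\delta^{1/(2-2\beta)}$ for $\beta<\frac12$, where $\delta=\|\tau\|_{C^1}$.

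*Contributions.* Sobolev norms do not record that the high frequencies of a cartoon function are concentrated near a hypersurface. We show that part of this concentration survives any finite number of layers and that the output filters turn it into additional stability. Theorem 1 gives a bound jointly in $\|\tau\|_\infty$ and $\|D\tau\|_\infty$. It holds in every dimension, for all pointwise Lipschitz non-linearities, and with sub-sampling. At every finite depth it improves the exponent of [1] for all $\beta\in(0,1)$, and the rates obtained from [9] for all $\beta\in(0,\frac12]$. Theorem 2 treats infinite depth, and Theorem 3 supplies lower bounds. We assume more about the network than [1] does. Theorem 3 shows that some additional assumption is unavoidable.

*Notation.* We set $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $[S,T]=ST-TS$. The Fourier multiplier with symbol $m$ is $m(D)$. Signals may be $\ell^2$-valued. In that case $|u(x)|$ is the $\ell^2$-norm, and filters and non-linearities act on each component. We measure $D\tau$ in the operator norm, so the entrywise bound $\frac1{2d}$ in [1] implies $\|D\tau\|_\infty\le\frac12$. We put $\|\tau\|_{C^1}=\max\{\|\tau\|_\infty,\|D\tau\|_\infty\}$ and $\beta^\infty=0$. Constants in $\lesssim$ and $\asymp$ may depend on the dimension, the network, the depth, fixed exponents, and the parameters $K,\kappa$ of the signal class. They do not depend on $f$, $\tau$, or frequency scales.

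## II. Deep convolutional feature extractors

We use the architecture of [1], [3]. Layer $n\ge1$ has propagating atoms $\{g_\lambda\}_{\lambda\in\Lambda_n}$ and an output atom $\chi_{n-1}$, all in $L^1\cap L^2$, with joint Bessel bound $B_n$. It also has an $L_n$-Lipschitz non-linearity $M_n$ with $M_n0=0$, and a sub-sampling factor $R_n\ge1$. Weak admissibility, $\max\{B_n,B_nL_n^2\}\le1$, is assumed throughout. With $G_nu=(u*g_\lambda)_{\lambda\in\Lambda_n}$, the propagated signals are
$$U_0f=f,\qquad U_nf=R_n^{d/2}\,(M_nG_nU_{n-1}f)(R_n\,\cdot).$$
The components of $U_nf$ are indexed by the paths in $\Lambda_1\times\dots\times\Lambda_n$. For $1\le N\le\infty$, the feature extractor of depth $N$ is
$$\Phi^N(f)=\big((U_nf)*\chi_n\big)_{0\le n\le N},\qquad |||\Phi^N(f)|||^2=\sum_{n\le N}\|(U_nf)*\chi_n\|_2^2 .$$
It is contractive [3, Prop. 4].

**Definition 1.** Let $0<\beta<1$. The network is *of type $\beta$* if there is $A>0$ such that, for all $n$:

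(i) $M_nu=\rho_n\circ u$ for an $L_n$-Lipschitz function $\rho_n:\mathbb C\to\mathbb C$;

(ii) $\hat g_\lambda\in C^3$ and $\big(\sum_{\lambda\in\Lambda_n}|\partial^\nu\hat g_\lambda(\omega)|^2\big)^{1/2}\le A\langle\omega\rangle^{-\beta|\nu|}$ for $|\nu|\le3$;

(iii) $\chi_n\in C^1$ and $|\chi_n(x)|+|\nabla\chi_n(x)|\le A\langle x\rangle^{-d-1}$.

Condition (ii) extends the Bessel condition to three derivatives. It requires neither a lower frame bound nor band-limitation. Smooth band-limited curvelets [17] and shearlets [18] satisfy it with $\beta=\frac12$: their windows have bounded overlap, and each derivative at frequency $2^j$ gains a factor $2^{-j/2}$. Smooth band-limited wavelets satisfy it for every $\beta<1$. So does any finite collection of Schwartz filters, learned or not.

The next definition is needed only for infinite depth and for the lower bounds.

**Definition 2.** A network of type $\beta$ is *demodulating* if $\rho_n=|\cdot|$ and $R_n=1$ for all $n$, and there are $\gamma\in(0,1)$ and points $\omega_\lambda$ with
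$$|\omega-\omega_\lambda|\le\gamma|\omega|\quad\text{on }\operatorname{supp}\hat g_\lambda. \tag{1}$$
It is a *packet network* if, in addition, all layers use the same atoms, $|\hat\chi|^2+\sum_\lambda|\hat g_\lambda|^2\equiv1$, and $\operatorname{dist}(\omega,\mathbb R\omega_\lambda)\le A|\omega_\lambda|^\beta$ on $\operatorname{supp}\hat g_\lambda$. A packet network is *isotropic* if even $|\omega-\omega_\lambda|\le A|\omega_\lambda|^\beta$ there.

Condition (1) holds for annular sectors with a bounded ratio of radii and half-angle at most $\vartheta<\pi/2$. It suffices to put $\omega_\lambda$ on the axis, at $\cos\vartheta$ times the inner radius. Smooth Parseval curvelet and shearlet frames thus give packet networks with $\beta=\frac12$, when opposite wedges are counted as separate atoms.

Isotropic packet networks exist for all $\beta$ and $d$. Cover $\{|\omega|\ge1\}$ by balls with centers $\omega_\lambda$ in that set and radii $|\omega_\lambda|^\beta/10$, whose doubles have bounded overlap. Put a rescaled bump on each double, add a bump at the origin, and divide by the square root of the sum of squares.

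## III. Cartoon functions

As in [1], the class $\mathcal C^K_{\rm CART}$ consists of the functions $f=f_1+\mathbb 1_Bf_2$ with the following properties. The set $B\subset\mathbb R^d$ is a compact domain bounded by a $C^2$-hypersurface with $\operatorname{vol}^{d-1}(\partial B)\le K$. The functions $f_i\in L^2\cap C^1$ satisfy $|\nabla f_i(x)|\le K\langle x\rangle^{-d}$, and $\|f_2\|_\infty\le K$.

The constant produced by the proof in [1] also depends on the volume of tubes around $\partial B$. We use a local version of that quantity.

**Definition 3.** A non-empty closed set $\Gamma$ is *$\kappa$-thin* if
$$\operatorname{vol}^d\{y:|y-x|\le t,\ \operatorname{dist}(y,\Gamma)\le r\}\le\kappa\,r\,t^{d-1}$$
for all $x\in\mathbb R^d$ and $r,t>0$. We write $\mathcal C^{K,\kappa}$ for the set of $f\in\mathcal C^K_{\rm CART}$ with $\kappa$-thin $\partial B$.

A compact $C^2$-hypersurface is covered by finitely many Lipschitz graphs. Hence *every* cartoon function belongs to some $\mathcal C^{K,\kappa}$. A bi-Lipschitz map sends $\kappa$-thin sets to $C\kappa$-thin sets, where $C$ depends only on $d$ and the bi-Lipschitz constant.

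## IV. Main results

Throughout, $\tau\in C^1(\mathbb R^d,\mathbb R^d)$ satisfies
$$\|\tau\|_\infty\le\varepsilon,\qquad\|D\tau\|_\infty\le\delta,\qquad 0<\varepsilon,\delta\le\tfrac12, \tag{2}$$
and we set
$$\alpha=\frac{1+\beta^N}{2},\qquad \mu_j=\min\{1,\ 2^j\varepsilon,\ 2^{(1-\beta)j}\delta\}.$$

We replace the single norm used in decoupling by one norm per layer. For a thin set $\Gamma$, let $d_\Gamma=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$ and $S_k=\{2^{-k-1}<d_\Gamma\le2^{-k}\}$. For $0<a\le1$, define the Herz-type norm (cf. [11])
$$\|u\|_{X_a(\Gamma)}=\sum_{k\ge0}2^{-ka/2}\|u\|_{L^2(S_k)}.$$
It is monotone in $|u|$ and bounded by $C_a\|u\|_2$. It discounts the energy that lies close to $\Gamma$. We abbreviate $X_a=X_a(\Gamma)$ and put
$$[u]_{a,0}=\|\nabla u\|_{X_a},\qquad [u]_{a,j}=\|u\|_{X_a}+2^{-j}\|\nabla u\|_{X_a}\quad(j\ge1).$$
Fix a smooth $\psi\ge0$ of integral one, supported in the unit ball, and let $f^{(r)}=f*r^{-d}\psi(\cdot/r)$.

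**Proposition 1.** *Let $\Gamma$ be $\kappa$-thin, $\Gamma'=(\mathrm{id}-\tau)^{-1}\Gamma$, and $0<a\le1$. Let $G$ and $\chi$ satisfy (ii) and (iii) of Definition 1.*

*(a) For $u\in L^2$, we have $\|Gu\|_{X_a}\lesssim\|u\|_{X_{a\beta}}$ and $\|u*\chi\|_2\lesssim\|u\|_{X_a}$.*

*(b) For $f\in\mathcal C^{K,\kappa}$ with $\partial B=\Gamma$, and $0<r\le1$,*
$$\|f-f^{(r)}\|_{X_a}+r\|\nabla f^{(r)}\|_{X_a}\lesssim r^{(1+a)/2}.$$

*(c) For $u\in H^1$ and $j\ge0$,*
$$\|[G,F_\tau]u\|_{X_a(\Gamma')}\lesssim\mu_j\,[u]_{a\beta,j},\qquad \|(F_\tau u-u)*\chi\|_2\lesssim(\varepsilon+\mu_j)\,[u]_{a,j}.$$

*Proof.* See Appendix A. ∎

By (a), each layer costs a factor $\beta$ in the exponent $a$. Starting from $a=1$ at the output, we reach $a=\beta^N$ at the input. By (b), cartoon functions have smoothness $\alpha$ in that norm. This leads to the main result.

**Theorem 1.** *Let the network be of type $\beta$ and let $N<\infty$. For all $K,\kappa$ there is $C>0$ such that, for all $f\in\mathcal C^{K,\kappa}$ and all $\tau,\varepsilon,\delta$ satisfying (2),*
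$$|||\Phi^N(F_\tau f)-\Phi^N(f)|||\le C\Big(\varepsilon+\sum_{j\ge0}2^{-\alpha j}\mu_j\Big). \tag{3}$$

*Proof.* We first remove sub-sampling. Let $S=R_1\cdots R_{n-1}$. Replace each atom $g$ of layer $n$, including $\chi_{n-1}$, by $S^{-d}g(\cdot/S)$, replace $\rho_n$ by $S^{-d/2}\rho_n(S^{d/2}\,\cdot)$, and replace $R_n$ by $1$. The features of each layer change only by a unitary dilation. Definition 1 remains valid for the finitely many layers involved, with a larger $A$.

Let $\Gamma=\partial B$ and $a_n=\beta^{N-n}$. Convolutions commute with derivatives, and $|\nabla(\rho_n\circ v)|\le L_n|\nabla v|$ almost everywhere. Iterating Proposition 1(a) therefore gives, for $n\le N$,
$$\|U_nh-U_n\tilde h\|_{X_{a_n}}\lesssim\|h-\tilde h\|_{X_{a_0}},\qquad\|\nabla U_nh\|_{X_{a_n}}\lesssim\|\nabla h\|_{X_{a_0}}.$$
Put $u_{n,0}=U_nf^{(1)}$ and $u_{n,j}=U_nf^{(2^{-j})}-U_nf^{(2^{1-j})}$ for $j\ge1$. By Proposition 1(b) with $a=a_0=\beta^N$,
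$$U_nf=\sum_{j\ge0}u_{n,j}\ \text{ in }L^2,\qquad[u_{n,j}]_{a_n,j}\lesssim2^{-\alpha j}. \tag{4}$$

Let $E_n=U_nF_\tau f-F_\tau U_nf$ and $\Sigma=\sum_j2^{-\alpha j}\mu_j$. Pointwise non-linearities commute with $F_\tau$, so
$$|E_{n+1}|\le L_{n+1}\big|G_{n+1}E_n+[G_{n+1},F_\tau]U_nf\big|.$$
Apply Proposition 1(a), for the thin set $\Gamma'$, to the first term. Apply Proposition 1(c) and (4) to the second. This gives
$$\|E_{n+1}\|_{X_{a_{n+1}}(\Gamma')}\lesssim\|E_n\|_{X_{a_n}(\Gamma')}+\Sigma\qquad(n<N).$$
Since $E_0=0$, all these norms are $O(\Sigma)$. The feature error in layer $n$ equals
$$E_n*\chi_n+(F_\tau U_nf-U_nf)*\chi_n. \tag{5}$$
The first term has $L^2$-norm $O(\Sigma)$ by Proposition 1(a). The second has $L^2$-norm $O(\varepsilon+\Sigma)$ by Proposition 1(c) and (4). ∎

**Corollary 1.** *In the setting of Theorem 1,*
$$|||\Phi^N(F_\tau f)-\Phi^N(f)|||\le C\,\|\tau\|_\infty^{(1+\beta^N)/2}. \tag{6}$$
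*Moreover, with $\delta=\|\tau\|_{C^1}$,*
$$|||\Phi^N(F_\tau f)-\Phi^N(f)|||\le C\begin{cases}\delta,&2\beta+\beta^N>1,\\ \delta\log(1/\delta),&2\beta+\beta^N=1,\\ \delta^{(1+\beta^N)/(2-2\beta)},&2\beta+\beta^N<1.\end{cases} \tag{7}$$

*Proof.* For (6), use $\mu_j\le\min\{1,2^j\varepsilon\}$ and $\alpha<1$. For (7), take $\varepsilon=\delta$ and use $\mu_j\le\min\{1,2^{(1-\beta)j}\delta\}$. The three cases correspond to the sign of $\alpha-(1-\beta)$. ∎

For curvelets and shearlets, the exponent in (6) is $\frac34,\frac58,\frac9{16},\dots$ at depths $1,2,3,\dots$, and (7) is a Lipschitz bound at every finite depth. At depths one and two, Lipschitz stability holds for $\beta>\frac13$ and $\beta>\sqrt2-1$, respectively. For smooth band-limited wavelets, (6) holds with every exponent below $1$.

At infinite depth the gain $\beta^N$ disappears, and the following bound remains.

**Theorem 2.** *Let the network be demodulating of type $\beta$. For every $K$ there is $C>0$ such that, for all $f\in\mathcal C^K_{\rm CART}$ and all $\tau,\varepsilon,\delta$ satisfying (2),*
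$$|||\Phi^\infty(F_\tau f)-\Phi^\infty(f)|||\le C\Big(\varepsilon+\Big(\sum_{j\ge0}2^{-j}\mu_j^2\Big)^{1/2}\Big).$$

*Proof.* See Appendix B. ∎

For $\varepsilon=\delta$ and the planar networks of [9], this is the consequence of [9] mentioned in the introduction, and our proof follows their method. We include it because the next result shows it to be exact. Let $\mathcal E_N(\varepsilon,\delta)$ be the supremum of $|||\Phi^N(F_\tau f)-\Phi^N(f)|||$ over $f\in\mathcal C^{K,\kappa}$ and $\tau$ satisfying (2).

**Theorem 3.** *Let $d\ge2$, consider any packet network of type $\beta$, and let $K,\kappa$ be sufficiently large.*

*(a) If $N<\infty$, then $\mathcal E_N(\varepsilon,\frac1{2d})\gtrsim\varepsilon^\alpha$ for all small $\varepsilon$.*

*(b) If the network is isotropic or $N=\infty$, then $\mathcal E_N(\varepsilon,\delta)\gtrsim\varepsilon+\sup_j2^{-\alpha j}\mu_j$.*

*(c) If, in the situation of (b), $2\beta+\beta^N=1$, then $\mathcal E_N(\delta,\delta)\gtrsim\delta\sqrt{\log(1/\delta)}$ for all small $\delta$.*

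*Proof.* See Appendix C. ∎

By (a), the exponent in (6) is exact for every packet network, including curvelet and shearlet networks. By (b) with $N=\infty$ and $\delta=\frac1{2d}$, no exponent above $\frac12$ is possible under weak admissibility alone.

**Corollary 2.** *In the situation of Theorem 3(b), $\mathcal E_N(\delta,\delta)=O(\delta)$ if and only if $2\beta+\beta^N>1$. If $2\beta+\beta^N\ne1$, then*
$$\mathcal E_N(\varepsilon,\delta)\asymp\varepsilon+\sup_{R\ge1}R^{-(1+\beta^N)/2}\min\{1,\varepsilon R,\delta R^{1-\beta}\}.$$
*For $\beta=\frac12$, we have $\mathcal E_\infty(\delta,\delta)\asymp\delta\sqrt{\log(1/\delta)}$ as $\delta\to0$.*

*Proof.* If $\alpha\ne1-\beta$, then $2^{-\alpha j}\mu_j$ is the minimum of three non-constant geometric sequences, so its sum is comparable to its supremum. Now combine Theorems 1–3. ∎

**Remark 1.** At finite depth with $2\beta+\beta^N=1$, we do not close the gap between $\delta\sqrt{\log(1/\delta)}$ and $\delta\log(1/\delta)$. For anisotropic networks of finite depth, we claim optimality of (6) only, and not of (3).

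**Remark 2.** The proofs use several existing ideas. Commuting $F_\tau$ through the layers is Mallat's strategy [2]. Reduction to a transport commutator, estimated by paradifferential methods, is used in $L^2$ in [9]. Proposition 1(a) is in the spirit of the weighted multiplier inequalities of Beltran and Bennett [10], and scattering in norms other than $L^2$ is studied in [12]. Demodulation underlies [9], [13], [14]. Deformations that move energy between channels appear in [8], [9], and Lemma 4 below is a form of the positivity arguments in [15], [16]. What we add is the chain of edge-adapted norms, the commutator estimate in these norms, and the depth-dependent lower bounds.

## Appendix A. Proof of Proposition 1

We establish a locality property of multipliers (Lemma 1), deduce their action on $X_a$ (Lemma 2), and estimate an infinitesimal commutator (Lemma 3). The three parts of the proposition then follow in turn.

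Fix a smooth $\zeta$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Let $P_i=\zeta(2^{-i}D)$, $\Delta_0=P_0$, and $\Delta_i=P_i-P_{i-1}$ for $i\ge1$. Then $\Delta_i=P_{i+1}\Delta_i$. Operator norms refer to $L^2$. Call an operator $T$ *$\ell$-local* if $\|T\|\lesssim1$ and $\|[T,b]\|\lesssim\ell\operatorname{Lip}(b)$ for all bounded Lipschitz scalar functions $b$.

**Lemma 1.** *Let $m$ be scalar or $\ell^2$-valued, with $|\partial^\nu m|\lesssim\ell^{|\nu|}$ for $|\nu|\le3$. Then $m(D)$ is $\ell$-local. So is $(\ell\operatorname{Lip}(w))^{-1}[m(D),w]$, for every non-constant bounded Lipschitz $w$.*

*Proof.* By scaling, assume $\ell=1$. Multiplying the kernel of $m(D)$ by $\zeta(2^{-k}\cdot)$ convolves $m$ with a Schwartz function at scale $2^{-k}$ that has integral one and vanishing higher moments. By Taylor's formula, this changes $m$ by $O(2^{-3k})$ uniformly. Taking differences, we get $m(D)=\sum_{k\ge0}T_k$, where $\|T_k\|\lesssim2^{-3k}$ and $T_k$ enlarges supports by at most $2^{k+1}$.

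Suppose an operator $S$ enlarges supports by at most $L$. Tile $\mathbb R^d$ by cubes $Q$ of side $L$ and center $x_Q$. The functions $[S,b]\mathbb 1_Qu=[S,b-b(x_Q)]\mathbb 1_Qu$ are supported in the cubes $3Q$, which have bounded overlap. Hence $\|[S,b]\|\lesssim L\operatorname{Lip}(b)\|S\|$. Moreover, $[S,b]$ again enlarges supports by at most $L$. Apply this once, respectively twice, to each $T_k$, and use $\sum_k2^{2k}2^{-3k}<\infty$. ∎

For $0<\ell\le1$, let $W_\ell=1+d_\Gamma/\ell$. On $S_k$ we have $W_\ell^{-1}\le\min\{1,2^{k+1}\ell\}$. Summing over $k$ gives
$$\|u\|_{X_a}\lesssim\ell^{a/2}\|W_\ell u\|_2\qquad(0<a\le1). \tag{8}$$
Since $W_\ell\ge1$ and $\operatorname{Lip}(W_\ell)\le1/\ell$, every $\ell$-local $T$ satisfies
$$\|Tu\|_{X_a}\lesssim\ell^{a/2}\big(\|TW_\ell u\|_2+\|[T,W_\ell]u\|_2\big)\lesssim\ell^{a/2}\|W_\ell u\|_2. \tag{9}$$
We write $\theta_i(x)=2^{id}\langle2^ix\rangle^{-d-1}$.

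**Lemma 2.** *Let $a,\sigma\in(0,1]$ with $a\sigma<1$.*

*(i) If $i\ge0$ and $T$ is $2^{-i\sigma}$-local, then $\|TP_iu\|_{X_a}\lesssim\|u\|_{X_{a\sigma}}$.*

*(ii) If $|\partial^\nu m(\omega)|\lesssim\langle\omega\rangle^{-\sigma|\nu|}$ for $|\nu|\le3$, then $\|m(D)u\|_{X_a}\lesssim\|u\|_{X_{a\sigma}}$.*

*(iii) For every $a\in(0,1]$, $\|\theta_0*|u|\|_2\lesssim\|u\|_{X_a}$.*

*Proof.* By the triangle inequality, we may assume that $u$ is supported in one $S_k$ and $\|u\|_2=1$. For $k\ge1$, thinness applied to balls of radius $2^{l-i}$ gives
$$\theta_i*\mathbb 1_{S_k}\lesssim\sum_{l\ge0}2^{id}\,2^{-l(d+1)}\,2^{-k}\,2^{(l-i)(d-1)}\lesssim2^{i-k}.$$
Also $\theta_i*\mathbb 1_{S_k}\lesssim1$ for all $k$. By Cauchy–Schwarz, $(\theta_i*|u|)^2\le(\theta_i*\mathbb 1_{S_k})(\theta_i*|u|^2)$. Thus
$$\|\theta_i*|u|\|_2\lesssim\min\{1,2^{(i-k)/2}\}.$$
The case $i=0$ proves (iii).

For (i), take $\ell=2^{-\sigma\min\{i,k\}}$, so that $T$ is $\ell$-local. For $y\in S_k$ we have $W_\ell(x)\le2+2^i|x-y|$, and hence $W_\ell|P_iu|\lesssim\theta_i*|u|$. By (9),
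$$\|TP_iu\|_{X_a}\lesssim\ell^{a/2}\min\{1,2^{(i-k)/2}\}=2^{-ka\sigma/2}\,2^{-(k-i)_+(1-a\sigma)/2}. \tag{10}$$
This proves (i).

For (ii), write
$$m(D)u=m(D)(1-P_k)u+\sum_{i=0}^km(D)\Delta_iP_{i+1}u.$$
By Lemma 1, $m(D)(1-P_k)$ is $2^{-k\sigma}$-local and $m(D)\Delta_i$ is $2^{-(i+1)\sigma}$-local. The first term has $X_a$-norm $O(2^{-ka\sigma/2})$ by (9), because $W_{2^{-k\sigma}}\le2$ on $S_k$. The sum obeys the same bound by (10), because $a\sigma<1$. ∎

**Lemma 3.** *For bounded Lipschitz $w$ and $z\in L^2$,*
$$\|[G,w]z\|_{X_a}\lesssim\operatorname{Lip}(w)\sum_{i\ge0}2^{-i\beta}\|\Delta_iz\|_{X_{a\beta}},\qquad\|[G,w]z\|_2\lesssim\operatorname{Lip}(w)\|z\|_{H^{-\beta}}.$$

*Proof.* Assume $\operatorname{Lip}(w)=1$ and put $w_i=P_{i-3}w$. Then $\operatorname{Lip}(w_i)\lesssim1$ and $\|w-w_i\|_\infty\lesssim2^{-i}$. Split
$$[G,w]\Delta_iz=[G,w_i]\Delta_iz+[G,w-w_i]\Delta_iz.$$
By Lemma 2(ii), the second term has $X_a$-norm $\lesssim2^{-i}\|\Delta_iz\|_{X_{a\beta}}$.

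For $i\ge1$, both $\Delta_iz$ and $w_i\Delta_iz$ have spectrum in $\{2^{i-2}\le|\omega|\le2^{i+2}\}$. In the first term we may therefore replace $G$ by $G^{(i)}=G(1-P_{i-3})$. Put $G^{(0)}=G$. By Lemma 1, $2^{i\beta}[G^{(i)},w_i]$ is $2^{-(i+1)\beta}$-local. Since $\Delta_iz=P_{i+1}\Delta_iz$, Lemma 2(i) bounds the first term by $C2^{-i\beta}\|\Delta_iz\|_{X_{a\beta}}$. This proves the first inequality.

In $L^2$, the first terms have norms $\lesssim2^{-i\beta}\|\Delta_iz\|_2$ and spectra of bounded overlap. The second terms contribute $\lesssim\sum_i2^{-i}\|\Delta_iz\|_2$, which is $\lesssim\|z\|_{H^{-\beta}}$ since $\beta<1$. ∎

*Proof of (a).* Apply Lemma 2(ii) with $\sigma=\beta$, and Lemma 2(iii).

*Proof of (b).* For $|y|\le r$,
$$|f(\cdot-y)-f|\le\sum_{i=1}^2|f_i(\cdot-y)-f_i|+K\,|\mathbb 1_B(\cdot-y)-\mathbb 1_B|.$$
The smooth terms have $L^2$-norm at most $r\|\nabla f_i\|_2\lesssim r$. The last term vanishes outside $\{d_\Gamma\le r\}$. Its $L^2$-norm is $O(r^{1/2})$, because $\|\mathbb 1_B(\cdot-y)-\mathbb 1_B\|_1\le|y|\operatorname{vol}^{d-1}(\partial B)$. By (8) with $\ell=r$, we get $\|f(\cdot-y)-f\|_{X_a}\lesssim r^{(1+a)/2}$. Integrating in $y$ against the mollifier, and against its gradient, which has mean zero, proves (b). The same argument gives, independently of $\kappa$,
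$$\|f-f^{(r)}\|_2+r\|\nabla f^{(r)}\|_2\lesssim r^{1/2}. \tag{11}$$

*Proof of (c).* For $0\le t\le1$, the maps $\phi_t=\mathrm{id}-t\tau$ are uniformly bi-Lipschitz $C^1$-diffeomorphisms. A bi-Lipschitz map $\phi$ changes distances and volumes by bounded factors, so
$$\|u\circ\phi\|_{X_a(\phi^{-1}\Gamma)}\asymp\|u\|_{X_a(\Gamma)}. \tag{12}$$
Set $v_t=u\circ\phi_1\circ\phi_t^{-1}$, $w_t=\tau\circ\phi_t^{-1}$, and $\Gamma_t=\phi_t(\Gamma')$. The sets $\Gamma_t$ are uniformly thin, $\|w_t\|_\infty\le\varepsilon$, and $\operatorname{Lip}(w_t)\le2\delta$. By (12), the norms of $v_t$ and $\nabla v_t$ in $X_{a\beta}(\Gamma_t)$ are comparable to those of $u$ and $\nabla u$ in $X_{a\beta}(\Gamma)$.

The curve $t\mapsto v_t$ is continuous in $H^1$ and continuously differentiable in $L^2$, with $\partial_tv_t=w_t\cdot\nabla v_t$. This is the chain rule for smooth compactly supported $u$, and follows in general by density. The curve $(Gv_t)\circ\phi_t$ runs from $GF_\tau u$ to $F_\tau Gu$. Differentiating it yields
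$$[G,F_\tau]u=-\int_0^1\sum_{l=1}^d\big([G,w_{t,l}]\,\partial_lv_t\big)\circ\phi_t\,dt. \tag{13}$$

Normalize $[u]_{a\beta,j}=1$. We bound $\|[G,F_\tau]u\|_{X_a(\Gamma')}$ in three ways.

First, for $j\ge1$, part (a) and (12) bound $GF_\tau u$ and $F_\tau Gu$ separately by a constant. For $j=0$ this bound is not needed, since $\mu_0=\min\{\varepsilon,\delta\}$.

Second, part (a) and $\|w_t\|_\infty\le\varepsilon$ give $\|[G,w_{t,l}]\partial_lv_t\|_{X_a(\Gamma_t)}\lesssim2^j\varepsilon$.

Third, apply Lemma 2(ii), with $\sigma=1$ and exponent $a\beta<1$, to the multipliers $\Delta_i$ and $2^{-i}\partial_l\Delta_i$. It gives $\|\Delta_i\partial_lv_t\|_{X_{a\beta}(\Gamma_t)}\lesssim\min\{2^i,2^j\}$. By Lemma 3,
$$\|[G,w_{t,l}]\partial_lv_t\|_{X_a(\Gamma_t)}\lesssim\delta\sum_{i\ge0}2^{-i\beta}\min\{2^i,2^j\}\lesssim2^{(1-\beta)j}\delta.$$
Inserting the last two bounds into (13) and using (12) proves the first inequality in (c).

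For the second inequality, change variables to get
$$\big((F_\tau u)*\chi\big)(x)=\int u(z)\,\chi(x-\phi_1^{-1}z)\,|\det D\phi_1^{-1}(z)|\,dz.$$
Here $|\phi_1^{-1}z-z|\le\varepsilon$ and the determinant is $1+O(\delta)$. On the other hand, $|F_\tau u-u|\le\varepsilon\int_0^1|\nabla u|\circ\phi_t\,dt$, and the same change of variables applies to each $\phi_t$. By Definition 1(iii), these two observations give
$$|(F_\tau u-u)*\chi|\lesssim\min\big\{(\varepsilon+\delta)\,\theta_0*|u|,\ \varepsilon\,\theta_0*|\nabla u|\big\}. \tag{14}$$
Now use Lemma 2(iii) and $\min\{\varepsilon+\delta,2^j\varepsilon\}\le\varepsilon+\mu_j$. ∎

## Appendix B. Proof of Theorem 2

We show that the errors created in successive layers decay geometrically. All constants here are independent of $n$ and $\kappa$.

Since $|v|=|e^{-i\xi\cdot x}v|$, every scalar $v\in H^1$ satisfies
$$\|\partial_e|v|\|_2^2\le(2\pi)^{-d}\int|e\cdot(\omega-\xi)|^2|\hat v(\omega)|^2d\omega\qquad(e,\xi\in\mathbb R^d). \tag{15}$$
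With $\xi=\omega_\lambda$, condition (1) gives $\|\nabla U_nh\|_2\le\gamma^n\|\nabla h\|_2$. Split $U_nf=(U_nf-U_nf^{(r)})+U_nf^{(r)}$ with $r=\gamma^n2^{-j}$. By contractivity of $U_n$ and (11),
$$\|\nabla\Delta_0U_nf\|_2\lesssim\gamma^{n/2},\qquad\|\Delta_jU_nf\|_2\lesssim\gamma^{n/2}2^{-j/2}\quad(j\ge1). \tag{16}$$

Bi-Lipschitz changes of variables are bounded on $H^{1-\beta}$, by interpolation between $L^2$ and $H^1$. Hence (13) and Lemma 3 give
$$\|[G_{n+1},F_\tau]u\|_2\lesssim\min\big\{\|u\|_2,\ \min\{\varepsilon,\delta\}\|\nabla u\|_2,\ \delta\|u\|_{H^{1-\beta}}\big\}.$$
Use the middle bound for $\Delta_0U_nf$. Divide the indices $j\ge1$ into three groups according to which term attains the minimum in $\mu_j$, and apply the corresponding bound to the sum of $\Delta_jU_nf$ over each group. With $\Sigma_2=(\sum_j2^{-j}\mu_j^2)^{1/2}$, (16) and almost orthogonality give
$$c_n:=\|[G_{n+1},F_\tau]U_nf\|_2\lesssim\gamma^{n/2}\Sigma_2.$$

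Let $E_n$ be as in the proof of Theorem 1, and put $Y_n^2=\|E_n\|_2^2+\sum_{m<n}\|E_m*\chi_m\|_2^2$. We have $\|E_{n+1}\|_2\le\|G_{n+1}E_n\|_2+c_n$ and $\|G_{n+1}E_n\|_2^2+\|E_n*\chi_n\|_2^2\le\|E_n\|_2^2$. Thus $Y_{n+1}\le Y_n+c_n$, and the first terms in (5) have total norm $O(\Sigma_2)$.

By (14) and (16), the second term in (5) has norm
$$\lesssim\gamma^{n/2}\Big(\varepsilon+\sum_j2^{-j/2}\min\{\delta,2^j\varepsilon\}\Big).$$
The last sum is comparable to its largest term, which is at most $\Sigma_2$. Summing over $n$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We deform a flat edge so that energy enters channels that were empty or nearly empty, and then estimate how much of it reaches the output. Write $x=(x',x_d)$, let $\nabla'$ be the gradient in $x'$, and let $M$ be the componentwise modulus.

For a set $Z$ of frequencies, let $G_Z$ be the bank of those $g_\lambda$ whose Fourier supports meet $Z$. If $Z$ is far from the origin, the symbol of $G_Z$ has squared norm $1-|\hat\chi|^2\ge\frac12$ on $Z$. By (1), $\omega\cdot\omega_\lambda\ge|\omega_\lambda|^2/2$ and $|\omega|\asymp|\omega_\lambda|$ on $\operatorname{supp}\hat g_\lambda$. Projecting onto $\mathbb R\omega_\lambda$, we find
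$$\omega,\xi\in\operatorname{supp}\hat g_\lambda\ \Longrightarrow\ \omega=q\,\xi+O(|\xi|^\beta)\ \text{ for some }q>0,\ q\asymp1. \tag{17}$$
In the isotropic case one can take $q=1$.

**Lemma 4.** *Let $u\in L^2$ have non-negative components. Let $Q$ be a box, in any orientation, with $d-1$ sides of length $L\ge1$ and one of length $V\ge1$. Then $\int_Q|\hat u|^2\lesssim L^{d-1}V\|u*\chi\|_2^2$.*

*Proof.* By (1), all $\hat g_\lambda$ vanish at $0$, so $|\hat\chi(0)|=1$. Choose a Schwartz function $k\ge0$ of integral one, with $\hat k$ supported where $|\hat\chi|\ge\frac12$. For every $\xi$, we have $|u*(e^{i\xi\cdot x}k)|\le|u*k|$. Hence the integral of $|\hat u|^2$ over any ball of a fixed small radius is $\lesssim\|u*k\|_2^2\lesssim\|u*\chi\|_2^2$. Cover $Q$ by such balls. ∎

**Lemma 5.** *Let $R\ge1$, $Z\subset\{|\omega|\lesssim R\}$, $h\in L^2$, and $u=MG_Zh$. Assume either that $N=\infty$, or that the network is isotropic and $\|\partial_eu\|_2\lesssim\|u\|_2$ for all unit vectors $e$ in some hyperplane through the origin. Then the features in $\Phi^N(h)$ whose paths start in $G_Z$ have norm $\gtrsim R^{-\beta^N/2}\|u\|_2$.*

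*Proof.* Normalize $\|u\|_2=1$. The features in question are $(U_nu)*\chi$ for $n<N$. By the Parseval property,
$$1=\sum_{m<n}\|(U_mu)*\chi\|_2^2+\|U_nu\|_2^2. \tag{18}$$
The symbol of the bank of all $g_\lambda$ is $O(|\omega|)$. Hence $\|U_{n+1}u\|_2\lesssim\|\nabla U_nu\|_2\le\gamma^n\|\nabla u\|_2\to0$, which settles $N=\infty$.

In the isotropic case, (15) and Hölder's inequality give $\|\nabla u\|_2\lesssim R^\beta$ and
$$\|\nabla U_{n+1}u\|_2\lesssim\||D|^\beta U_nu\|_2\le\|\nabla U_nu\|_2^\beta.$$
Thus $\|\nabla U_{N-1}u\|_2\lesssim R^{\beta^N}$. The norms $\|\partial_eU_nu\|_2$ do not increase with $n$. If $\|U_{N-1}u\|_2^2\le\frac12$, then (18) proves the claim. Otherwise, by Chebyshev's inequality, $U_{N-1}u$ has energy at least $\frac14$ in a frequency box with $L\lesssim1$ and $V\lesssim R^{\beta^N}$. Apply Lemma 4. ∎

*The test signals.* Let $a\ge0$ be a non-zero smooth function supported in $\{|x'|\le\frac12\}$. Let $b=\mathbb 1_{(-\infty,0]}b_0$, where $0\le b_0\in C_c^\infty(\mathbb R)$ and $b_0(0)=1$. Then $f_\circ(x)=a(x')b(x_d)$ is a cartoon function: take for $B$ a smooth convex body in $\{x_d\le0\}$ that contains its support. Define $f$ by
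$$\hat f(\omega)=\hat f_\circ(\omega)\,\zeta\big((\omega',0)/\langle\omega_d\rangle^\beta\big).$$
On the support of $\hat f-\hat f_\circ$ we have $\langle\omega\rangle\lesssim\langle\omega'\rangle^{1/\beta}$. Since $\hat a$ is a Schwartz function and the other factors have bounded derivatives, $f-f_\circ$ is a Schwartz function. So $f$ is a cartoon function with spectrum in $\{|\omega'|\le2\langle\omega_d\rangle^\beta\}$.

Integration by parts gives $|\hat b(t)|\asymp1/|t|$ for large $|t|$. For large $R$, both $f$ and $f_\circ$ therefore satisfy
$$\int_{\omega_d\asymp R}\langle\omega'\rangle^2|\hat f|^2\lesssim R^{-1},\qquad\int_{|\omega'|\le1,\ R\le\omega_d\le2R}|\hat f|^2\gtrsim R^{-1}. \tag{19}$$

Fix a large constant $L$. For large $R$ and $LR^\beta\le T\le R$, let
$$Z(T,R)=\{|\omega'-Te_1|\le1,\ R\le\omega_d\le2R\}.$$
By (17), the symbol of $G_{Z(T,R)}$ is supported in $\{\omega_1\asymp T,\ \omega_d\asymp R\}$, with constants independent of $L$. Since $L$ is large, $G_{Z(T,R)}f=0$. All features of $f$ whose paths start in this bank therefore vanish.

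*Proof of (b).* Take $T=LR^\beta$, $Z=Z(T,R)$, and
$$\tau(x)=\varepsilon_0\sin(Tx_1)\,e_d,\qquad\varepsilon_0=\min\{1/(2R),\ \varepsilon,\ \delta/T\}.$$
Then (2) holds. The Bessel expansion $e^{iz\sin t}=\sum_mJ_m(z)e^{imt}$ gives
$$\widehat{F_\tau f}(\omega)=\sum_{m\in\mathbb Z}J_m(-\varepsilon_0\omega_d)\,\hat f(\omega-mTe_1).$$
Only $m=1$ contributes on $Z$, and $|J_1(z)|\asymp|z|$ for $|z|\le1$. By (19), $u=MG_ZF_\tau f$ satisfies $\|u\|_2\gtrsim\varepsilon_0R^{1/2}$.

In the isotropic case, only $m=1$ contributes on the whole support of the symbol of $G_Z$. Then (15) with $\xi=Te_1$, the bound $|J_1(z)|\le|z|$, and (19) give $\|\nabla'u\|_2\lesssim\varepsilon_0R^{1/2}$. In both cases Lemma 5 yields
$$\mathcal E_N(\varepsilon,\delta)\gtrsim\varepsilon_0R^{1-\alpha}\gtrsim R^{-\alpha}\min\{1,\varepsilon R,\delta R^{1-\beta}\}$$
for all $R\ge R_0$, say. For $1\le R<R_0$, the right-hand side is comparable to its value at $R_0$.

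Finally, $\hat f(0)\hat\chi(0)\ne0$. By Plancherel's theorem, the translation $\tau\equiv\varepsilon e_1$ changes $f*\chi$ by $\gtrsim\varepsilon$. ∎

*Proof of (c).* Here $\alpha=1-\beta$. Consider the shears $f_t(x)=f_\circ(x',x_d-tx_1)$, which lie in one class $\mathcal C^{K,\kappa}$ for $0\le t\le2$. Choose $p\in C^1(\mathbb R)$ with $|p|,|p'|\le1$ and $p(x_1)=x_1$ on $[-\frac12,\frac12]$. Then $f_{t+\delta}=F_\tau f_t$ for $\tau=\delta p(x_1)e_d$. Moreover, $\hat f_t(\omega)=\hat f_\circ(\omega'+t\omega_de_1,\omega_d)$.

For $t\in[0,1]$ and large dyadic $R$, let
$$Z_t=\{|\omega'+t\omega_de_1|\le1,\ R\le\omega_d\le2R\}.$$
By (15) and (19), $MG_{Z_t}f_t$ has norm $\asymp R^{-1/2}$, and its derivatives along the hyperplane $x_d=tx_1$ have norm $\lesssim R^{-1/2}$. By Lemma 5, the features of $f_t$ starting in $G_{Z_t}$ have norm $\gtrsim R^{-\alpha}$.

By (17), $\omega_1+t\omega_d=O(R^\beta)$ and $\omega_d\asymp R$ on the support of the symbol of $G_{Z_t}$. If $t'-t\ge LR^{-\alpha}$, then $|\omega_1+t'\omega_d|\ge R^\beta$ there. So (19) gives $\|G_{Z_t}f_{t'}\|_2\lesssim R^{-1/2-\beta}=o(R^{-\alpha})$.

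Let $\Pi_R$ select the features whose paths start in one of the banks $G_{Z_t}$, $t\in[0,1]$. We have shown that
$$|||\Pi_R(\Phi^N(f_{t'})-\Phi^N(f_t))|||\gtrsim R^{-\alpha}\qquad(0\le t\le1,\ t'-t\ge LR^{-\alpha}).$$
For $R_0\le R\le\delta^{-1/\alpha}$, take $t'=t+k\delta$ with $k=\lceil LR^{-\alpha}/\delta\rceil$. Then $k\delta\le2LR^{-\alpha}\le1$ if $R_0$ is large. Split the difference into $k$ steps, apply Cauchy–Schwarz, and integrate over $t\in[0,1]$. This gives
$$\int_0^2|||\Pi_R(\Phi^N(f_{t+\delta})-\Phi^N(f_t))|||^2dt\gtrsim k^{-2}R^{-2\alpha}\gtrsim\delta^2.$$
Each path is selected by boundedly many $\Pi_R$. Summing over dyadic $R$ gives $\mathcal E_N(\delta,\delta)^2\gtrsim\delta^2\log(1/\delta)$. ∎

*Proof of (a).* We use a Riesz product with one oscillation for each layer. Let $\eta>0$ be small, and let $R$ be large depending on $\eta$. In this proof, only constants marked with $\eta$ may depend on $\eta$. Put $T_1=R$, $T_{n+1}=\eta T_n^\beta$, and
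$$p_n(x)=\prod_{k=n}^N\cos^2(T_kx_1/2),\qquad p_{N+1}=1,\qquad\tau=\frac\eta R\,p_1e_d,\qquad s=\eta R^{-1/2}.$$
Then $\operatorname{Lip}(p_n)\le NT_n$, $\|\tau\|_\infty=\eta/R$, and $\|D\tau\|_\infty\le N\eta\le\frac1{2d}$.

We construct sets $Z_1,\dots,Z_N$ and signals $y_1,\dots,y_N$ such that $u_n=MG_{Z_n}\cdots MG_{Z_1}F_\tau f$ satisfies
$$\|u_n-p_{n+1}y_n\|_2\lesssim\eta s,\quad\|y_n\|_2\asymp s,\quad\|\nabla'y_n\|_2\lesssim_\eta s,\quad\|\partial_dy_n\|_2\lesssim_\eta T_n^\beta s. \tag{20}$$
At each step we first choose $Z_n$ and an auxiliary signal $z_n$.

For $n=1$, take $Z_1=Z(R,R)$. Let $h$ be the part of $f$ with frequencies in a slab $\{\omega_d\asymp R\}$ that contains the support of the symbol of $G_{Z_1}$. Put $z_1=-(\eta/R)\partial_dh$. After a Fourier transform in $x_d$, the operator $F_\tau$ is multiplication by $e^{-i\eta p_1\omega_d/R}$. Hence $G_{Z_1}F_\tau f=G_{Z_1}F_\tau h$ and $\|F_\tau h-h-p_1z_1\|_2\lesssim\eta s$. Also $G_{Z_1}h=0$.

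For $n\ge2$, let $z_n$ be the part of $y_{n-1}$ with frequencies in
$$Q_n=\{|\omega'|\le C_\eta,\ |\omega_d|\le C_\eta T_n\},$$
and take $Z_n=T_ne_1+Q_n$. By (20) for $n-1$ and Chebyshev's inequality, we can choose $C_\eta$ so that $\|z_n-y_{n-1}\|_2\le\eta s$.

In both cases,
$$\|u_n-MG_{Z_n}(p_nz_n)\|_2\lesssim\eta s,\qquad\|z_n\|_2\lesssim s,\qquad\|\nabla'z_n\|_2\lesssim_\eta s.$$
Moreover, $e^{iT_nx_1}z_n$ has energy $\gtrsim s^2$ in $Z_n$, and $z_n$ has spectrum in $\{|\omega'|\lesssim T_n^\beta,\ |\omega_d|\lesssim_\eta T_n\}$. For $n=1$ these facts follow from (19) and the definition of $f$.

By (17), for large $R$ the symbol of $G_{Z_n}$ is supported in $\{\omega_1\ge cT_n\}$, with $c>0$ independent of $\eta$. Lemma 1 therefore gives
$$\|[G_{Z_n},p_{n+1}]\|\lesssim T_n^{-\beta}T_{n+1}=\eta.$$
Now $p_n=\frac14p_{n+1}(2+e^{iT_nx_1}+e^{-iT_nx_1})$, and $G_{Z_n}$ annihilates both $z_n$ and $e^{-iT_nx_1}z_n$. Since $p_{n+1}\ge0$, the first two claims in (20) hold for
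$$y_n=\tfrac14MG_{Z_n}(e^{iT_nx_1}z_n).$$
The third follows from (15) with $\xi=T_ne_1$. For the fourth, let $\omega,\xi$ lie in the spectrum of one component of $G_{Z_n}(e^{iT_nx_1}z_n)$. Their first coordinates are $T_n+O(T_n^\beta)$, which forces $q=1+O_\eta(T_n^{\beta-1})$ in (17). That spectrum thus has diameter $\lesssim_\eta T_n^\beta$, and (15) applies with $\xi$ any of its points. This proves (20).

Now fix $\eta$ small enough. By (20) with $n=N$ and Chebyshev's inequality, $u_N$ has energy $\gtrsim s^2$ in a frequency box with $d-1$ sides $\lesssim_\eta1$ and one side $\lesssim_\eta R^{\beta^N}$. Its components are non-negative, so Lemma 4 gives
$$\|u_N*\chi\|_2\gtrsim_\eta R^{-\beta^N/2}s\gtrsim_\eta R^{-\alpha}.$$
The corresponding features of $f$ vanish. Taking $R=\eta/\varepsilon$ completes the proof. ∎
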